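# REMOVING THE SUFFICIENT DECREASE CONDITION FROM KELLEY'S CONVERGENCE THEOREM FOR THE NELDER-MEAD ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelley's convergence theorem for the Nelder-Mead algorithm assumes a sufficient decrease condition, and it also assumes that the product of the size and the condition number of the simplex tends to zero. We show that the first hypothesis can be deleted. Let the objective have a Lipschitz gradient, and let the reflection and expansion coefficients be $1$ and $\delta_e\in(1,2]$. Then, in any dimension $N$, the gradient norm at every iteration is at most a constant times the supremum of that product over the current and later iterations. The bound extends to perturbed objectives, with the perturbation measured at the sampled points. In that setting, for $\delta_e=2$, the order $N^{3/2}$ of the constant is optimal. A nonconvex example shows that sufficient decrease does not allow "tends to zero" to be weakened to "is bounded". Finally, we trigger Kelley's oriented restart by the geometry of the simplex. With standard coefficients, on any function that is bounded below and has a Lipschitz gradient, the smallest gradient norm in $K$ iterations is then $O(K^{-1/2})$, with a constant that depends on $N$.

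**Key words.** Nelder-Mead algorithm, sufficient decrease, simplex condition, oriented restart

**AMS subject classifications.** 65K05, 90C30, 90C56

## 1. Introduction.

The Nelder-Mead algorithm [11] seeks a minimizer of $f:\mathbb R^N\to\mathbb R$ by updating a simplex $S$ whose vertices are labeled so that

$$f(x_1)\le f(x_2)\le\dots\le f(x_{N+1}).\tag{1.1}$$

Its trial points are

$$x(\delta)=\bar x+\delta u,\qquad\text{where}\quad \bar x=\frac1N\sum_{j=1}^Nx_j,\quad u=\bar x-x_{N+1}.$$

We use the formulation of [9], with an expansion coefficient $1<\delta_e\le2$. This range contains the standard value $2$ and, for $N\ge2$, the value $1+2/N$ of Gao and Han [6].

**ALGORITHM 1.1.** `step`$(S,f)$

1. Evaluate $f_r=f(x(1))$.
2. **Reflect:** If $f(x_1)\le f_r<f(x_N)$, exchange $x_{N+1}$ for $x(1)$.
3. **Expand:** If $f_r<f(x_1)$, evaluate $f_e=f(x(\delta_e))$. Exchange $x_{N+1}$ for $x(\delta_e)$ if $f_e<f_r$, and for $x(1)$ if not.
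4. **Contract or shrink:** If $f_r\ge f(x_N)$, we say that the reflection is *rejected*. Exchange $x_{N+1}$ for $x(1/2)$ if $f(x(1/2))\le f_r<f(x_{N+1})$, and for $x(-1/2)$ if $f(x(-1/2))<f(x_{N+1})\le f_r$. In the remaining cases move every $x_j$ to $(x_1+x_j)/2$.
5. **Sort:** Restore (1.1), breaking ties in any way.

Repeating this step from a nondegenerate $S^0$ gives nondegenerate simplices $S^k$. Let $V^k$ be the matrix with columns $x_j^k-x_1^k$, $2\le j\le N+1$. Write $\kappa(V^k)$ for its condition number and $\sigma_+(S^k)$ for the length of its longest column.

McKinnon [10] showed that the simplices can converge to a noncritical point of a smooth convex function. In response, Kelley [7] introduced the sufficient decrease condition

$$\underline f^{k+1}-\underline f^{k}<-\alpha\|D^kf\|^2.\tag{1.2}$$

Here $\underline f^k$ is the mean of $f$ over the vertices of $S^k$, the simplex gradient $D^kf$ is the gradient of the affine interpolant on $S^k$, and $\alpha>0$ is fixed. For smooth $f$ he proved that all accumulation points are critical if (1.2) holds for large $k$ and

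$$\sigma_+(S^k)\,\kappa(V^k)\to0.\tag{1.3}$$

In his proof the two hypotheses do separate jobs: (1.2) drives $D^kf$ to zero, and (1.3) makes $D^kf$ accurate. The proof applies to general sequences of simplices, and at that level of generality (1.2) cannot be omitted. We ask whether it is needed for the sequence that the Nelder-Mead algorithm produces.

It is not. If $\nabla f$ has Lipschitz constant $L>0$ and $\delta_e=2$, we prove that for every run and every $k$,

$$\|\nabla f(x_1^k)\|\le625\,(N+1)^{3/2}\,L\,\sup_{j\ge k}\sigma_+(S^j)\,\kappa(V^j).\tag{1.4}$$

This requires no convexity, no lower bound on $f$, and no hypothesis on the iterates, and shrink steps are allowed. So (1.3) alone forces $\nabla f(x_1^k)\to0$. Stagnation on a smooth function is always visible in the geometry of the simplices.

Earlier stationarity results that need no sufficient decrease test are confined to low dimensions or change the algorithm. Lagarias, Reeds, Wright, and Wright [9] treat strictly convex functions of one variable. Lagarias, Poonen, and Wright [8] treat two variables, with a positive definite Hessian and with expansions disabled. Galántai [5] gives conditions under which the simplices converge to a point, which need not be critical. The convergent variants in [13], [12], and [2] control the shape of the simplex and also impose either sufficient decrease or a grid. Cao, Hu, and Wang [3] obtain complexity bounds for a method with regular simplices and sufficient decrease. For pattern search, whose geometry is always under control, simple decrease does not force the whole sequence of gradients to zero [1].

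Two ingredients of our proof are familiar. One is that a reflection is rejected only if the gradient is small or the simplex is flat. Versions of this appear in [8] and [3]. The other is the device, common in derivative-free analysis [4], of following a string of successful iterations during which the step size grows. The difficulty is that the Nelder-Mead algorithm has no such step size. Reflections do not enlarge the simplex, many of them can occur in a row, and an expansion stretches only one direction. Our main tool is a potential that grows by a fixed factor at reflections as well as at expansions.

Notation and two elementary lemmas are in § 2. The potential is constructed in § 3. In § 3.1 we prove (1.4) and its counterpart for noisy objectives. In § 3.2 we prove a convergence theorem for the oriented restart, which was proposed in [7] without one, after replacing its trigger (1.2) by a geometric test. The examples in § 4 show in what senses (1.4) and its noisy counterpart are sharp.

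## 2. Notation.

Norms are Euclidean or spectral, and $\preceq$ is the positive semidefinite order. We put

$$n=N+1,\qquad \eta=\delta_e-1\in(0,1],\qquad t_+=\max(t,0).$$

For a nondegenerate simplex satisfying (1.1), let $\sigma=\sigma_+(S)$ and $\sigma_-(S)$ be the largest and smallest of the lengths $\|x_j-x_1\|$, $j\ge2$. Note that

$$\|V^{-1}\|^{-1}\le\sigma\le\|V\|\le\sigma\kappa(V),\qquad\|u\|\le2\sigma.$$

The centroid and the scatter matrix of $S$ are

$$c=\frac1n\sum_{j=1}^nx_j,\qquad M=\sum_{j=1}^n(x_j-c)(x_j-c)^T.$$

We write $\mu^2$ and $\Lambda^2$ for the smallest and largest eigenvalues of $M$. Every point of $S$ lies within $\Lambda$ of $c$. A prime marks a quantity belonging to the next simplex, and a subscript $k$ marks one belonging to $S^k$.

**LEMMA 2.1.** *For a nondegenerate simplex and $i\ne j$,*

$$\Lambda\le\|V\|\le\sqrt n\,\Lambda,\qquad\mu\le\|V^{-1}\|^{-1}\le\sqrt n\,\mu,\qquad\sqrt2\,\mu\le\|x_i-x_j\|\le\sqrt2\,\Lambda.\tag{2.1}$$

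*If $x_n$ is exchanged for $x(\delta)$, then*

$$c'=c+\frac{1+\delta}n\,u,\qquad M'=M+\frac Nn(\delta^2-1)\,uu^T,\tag{2.2}$$

*and $M'$ lies between $M$ and $\delta^2M$. In particular, a reflection does not change $M$.*

*Proof.* Let $X$ have columns $x_j-c$, so that $M=XX^T$. The kernel of $X$ is spanned by $\mathbf 1=(1,\dots,1)^T$, and $x_i-x_j=X(e_i-e_j)$ with $e_i-e_j\perp\mathbf 1$. This gives the bounds on the edges.

For any $y$, the entries of $X^Ty$ sum to zero, so the square of each is at most $(N/n)\,y^TMy$. Since $VV^T=M+n(x_1-c)(x_1-c)^T$, we get $M\preceq VV^T\preceq nM$, which gives the rest of (2.1).

Finally, if $M_0=\sum_{j\le N}(x_j-\bar x)(x_j-\bar x)^T$, then $M=M_0+(N/n)uu^T$ and $M'=M_0+(N/n)\delta^2uu^T$. The formula for $c'$ is immediate. □

Following [7], we allow a perturbation of a smooth objective.

**ASSUMPTION 2.1.** *The initial simplex is nondegenerate, and $f=g+\phi$, where $\nabla g$ has Lipschitz constant $L>0$ and $\phi$ is any real-valued function.*

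Let $\|\phi\|_*$ be the maximum of $|\phi|$ over the vertices of $S$ and the trial points $x(\delta)$ sampled in the step from $S$. In [7] the perturbation is measured on the simplex only. We include the trial points because they decide which step is taken. Define

$$E=\kappa(V)\left(L\sigma+\frac{\|\phi\|_*}{\sigma}\right).\tag{2.3}$$

Apart from this change and a constant factor, $E$ is the bound on the error of the simplex gradient in [7, Lemma 2.3].

Let $p=\nabla g(c)$. The *height* of a point $x$ is $z(x)=-p^T(x-c)$, so that higher points are better for the linear model. The vector $z$ of vertex heights $z_j=z(x_j)$ has sum zero. Set

$$W=\|z\|=(p^TMp)^{1/2},\qquad r=-p^Tu,\qquad m=z(\bar x)=r/n.$$

Then $\mu\|p\|\le W\le\Lambda\|p\|$, the point $x(\delta)$ has height $m+\delta r$, and $z_n=m-r$.

**LEMMA 2.2.** *Let Assumption 2.1 hold and put $\epsilon=13L\sigma\|V\|+\|\phi\|_*$. At every vertex and every sampled trial point,*

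$$|f(x)-g(c)+z(x)|\le\epsilon.\tag{2.4}$$

*Moreover,*

$$\epsilon\,\|p\|\le13\sqrt n\,E\,W.\tag{2.5}$$

*Proof.* These points lie within $5\sigma$ of $c$, because $x(\delta)-c=(\delta+1/n)u$. Taylor's theorem and $\frac{25}2L\sigma^2\le13L\sigma\|V\|$ give (2.4). Since $\sigma\le\|V\|$, we have $\epsilon\|V^{-1}\|\le13E$. Hence $\epsilon\le13\sqrt n\,\mu E$ by (2.1), and (2.5) follows from $\mu\|p\|\le W$. □

## 3. Growth of the Simplex and the Oriented Restart.

If $p$ is held fixed, then $W$ increases at an expansion and is unchanged by a reflection. To record the progress made by reflections we use

$$G=\sum_{i<j}|z_i-z_j|,\qquad B=g(c)-f(x_1).$$

The first is a multiple of Gini's mean difference of the heights. The second measures the lead of the best vertex over the centroid. Roughly speaking, a reflection either lands below some high vertices, which increases $G$, or moves the centroid a long way, which decreases $B$. Our potential is

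$$\Psi=W+\frac\eta8\left(\frac G{n^2}-\frac B{\sqrt n}\right).$$

As a function of $z$, $G$ is a seminorm. The Cauchy-Schwarz inequality and $\sum_{i<j}(z_i-z_j)^2=n\|z\|^2$ show that

$$G\le n^{3/2}\|z\|/\sqrt2.\tag{3.1}$$

**LEMMA 3.1.** *Let Assumption 2.1 hold, and suppose that*

$$W\ge24\,n\,\epsilon/\eta.\tag{3.2}$$

*Then the step from $S$ accepts $x(1)$ or $x(\delta_e)$, and*

$$\frac78W\le\Psi\le\frac{19}{16}W,\qquad\Psi'\ge q\Psi,\quad\text{where}\quad q=1+\frac\eta{10n^2}.\tag{3.3}$$

*If $\delta_e=2$ and $x(2)$ is accepted, then also*

$$\min\big\{f(x_1)-f(x_1'),\ \|p\|\,\sigma_-(S')\big\}\ge\frac{5W}{6\sqrt n}.\tag{3.4}$$

*Proof.* By (3.1), $0\le G/n^2\le W/2$. By (2.4) and (3.2), $|B|\le W+\epsilon\le\sqrt n\,W$. This proves the bounds on $\Psi$.

*The step taken.* Since $x_n$ is the worst vertex, (2.4) gives

$$z_j\ge m-r-2\epsilon\qquad\text{for all }j.\tag{3.5}$$

Subtracting a constant from the entries of $z$ cannot decrease its norm, because they sum to zero. Subtract the right side of (3.5) and bound the $l^2$ norm by the $l^1$ norm to get $W\le Nr+2n\epsilon$. With (3.2), this yields

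$$r\ge W/n-2\epsilon\ge22\,\epsilon/\eta.\tag{3.6}$$

The mean of $f(x_1),\dots,f(x_N)$ is within $\epsilon$ of $g(c)-m$. Therefore

$$f(x_N)\ge g(c)-m-\epsilon>g(c)-m-r+\epsilon\ge f_r,$$

and the reflection is not rejected. If $f_r<f(x_1)$, then

$$f_r-f_e\ge\eta r-2\epsilon>0.\tag{3.7}$$

So there are two cases: a *reflection*, which leaves the best value unchanged, and an *expansion*, in which $x(\delta_e)$ is accepted. Let $\delta\in\{1,\delta_e\}$ be the accepted coefficient.

*Two bounds on $W$.* Put $P=\sum_{j\le N}(z_j-m-r)_+$. By (3.5), $|z_j-m|\le r+2\epsilon+(z_j-m-r)_+$ for all $j$. Hence

$$W\le\|z-m\mathbf 1\|\le\sqrt n\,(r+2\epsilon)+P.\tag{3.8}$$

In an expansion $f_r<f(x_j)$ for all $j$, so $z_j<m+r+2\epsilon$. Then $|z_j-m|\le r+2\epsilon$ for all $j$, and (3.6) gives

$$W\le\sqrt n\,(r+2\epsilon)\le\tfrac{12}{11}\sqrt n\,r\qquad\text{in an expansion.}\tag{3.9}$$

*The new simplex with the old gradient.* Let $\tilde z$, $\tilde W$, $\tilde G$ be computed from $S'$ with $p$ in place of $p'$. By Lemma 2.1,

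$$\tilde W^2=W^2+\frac Nn(\delta^2-1)r^2,\qquad\tilde W\le\delta W.\tag{3.10}$$

For $j\le N$ we have

$$|m+\delta r-z_j|=m+\delta r-z_j+2(z_j-m-\delta r)_+,\qquad|z_j-z_n|\le z_j-m+r+4\epsilon,$$

the second by (3.5). Subtract, sum over $j\le N$, and use $\sum_{j\le N}(z_j-m)=0$. The result is

$$\tilde G-G\ge N(\delta-1)r+2\sum_{j\le N}(z_j-m-\delta r)_+-4n\epsilon.\tag{3.11}$$

*The change of gradient.* By (2.2),

$$\|c'-c\|\le6\sigma/n.\tag{3.12}$$

Since $\Lambda'\le2\Lambda\le2\|V\|$,

$$\|z'-\tilde z\|\le\Lambda'\|p'-p\|\le12L\sigma\|V\|/n\le\epsilon/n.$$

Using (3.1) for $G'$, and Taylor's theorem with $18L\sigma^2/n^2\le\epsilon/n$ for $g(c')$, we obtain

$$W'\ge\tilde W-\frac\epsilon n,\qquad G'\ge\tilde G-\frac{n\epsilon}2,\qquad g(c')-g(c)\le-\frac{2r}n+\frac\epsilon n.\tag{3.13}$$

The terms containing $\epsilon$ in (3.11) and (3.13) lower $\Psi'$ by at most $(1+\frac9{16}+\frac18)\epsilon/n\le2\epsilon/n$.

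*Reflection.* Here $\tilde W=W$ and $B'-B=g(c')-g(c)$. By (3.11), (3.13), and then (3.8),

$$\Psi'-\Psi\ge\frac\eta{4n^2}\big(P+\sqrt n\,r\big)-\frac{2\epsilon}n\ge\frac{\eta W}{4n^2}-\frac{3\epsilon}n.$$

*Expansion.* By (3.10), (3.9), and $N/n\ge1/2$,

$$\tilde W-W\ge\frac{(N/n)(\delta^2-1)r^2}{(1+\delta)W}\ge\frac{\eta r^2}{2W}\ge\frac{11}{24}\,\frac{\eta r}{\sqrt n}.$$

Since $f(x_1)\le g(c)-m+\epsilon$, the best value falls by at most $2r+2\epsilon\le\frac{23}{11}r$. Consequently

$$\Psi'-\Psi\ge\left(\frac{11}{24}-\frac{23}{88}\right)\frac{\eta r}{\sqrt n}-\frac{2\epsilon}n\ge\frac{\eta r}{6\sqrt n}-\frac{2\epsilon}n\ge\frac{\eta W}{4n^2}-\frac{3\epsilon}n,$$

where the last step uses (3.9) and $n\ge2$.

In both cases (3.2) gives $\Psi'-\Psi\ge\eta W/(8n^2)\ge\eta\Psi/(10n^2)$. This proves (3.3).

Finally, let $\delta=\delta_e=2$. The new vertex is strictly the best. It improves the best value by at least $r-2\epsilon$, by (3.7). Its height $m+2r$ exceeds that of every other vertex by at least the same amount. Since $r-2\epsilon\ge\frac{10}{11}r$, (3.4) follows from (3.9). □

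To apply Lemma 3.1 repeatedly, we must know that the simplex does not drift to a place where the gradient is small. The geometric growth itself rules this out.

**LEMMA 3.2.** *Let Assumption 2.1 hold. Suppose that $E_k\le\bar E$ for $0\le k\le t$, and that*

$$\gamma:=\|p_0\|\ge624\,n^{3/2}\bar E/\eta.$$

*Then for $0\le k\le t$ the simplex $S^k$ satisfies (3.2), $\|p_k-p_0\|\le\gamma/2$, and*

$$\frac13\,q^k\mu_0\le\frac{W_k}{\|p_k\|}\le\Lambda_k\le\frac{\bar E}L.\tag{3.14}$$

*Proof.* We argue by induction. Suppose that $k\le t$ and $\|p_j-p_0\|\le\gamma/2$ for all $j\le k$. For these $j$, (2.5) gives

$$13L\sigma_j^2\le\epsilon_j\le\frac{26\sqrt n\,\bar E}\gamma\,W_j\le\frac\eta{24n}\,W_j.\tag{3.15}$$

So (3.2) holds, and (3.3) implies

$$W_j\le\tfrac{19}{14}\,q^{j-k}W_k\qquad(0\le j\le k).\tag{3.16}$$

Taking $j=0$, with $W_0\ge\gamma\mu_0$ and $\|p_k\|\le3\gamma/2$, gives the first inequality in (3.14). The other two follow from $W\le\Lambda\|p\|$ and $L\Lambda\le L\|V\|\le E$.

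In particular $LW_k\le\frac32\gamma\bar E$. Combining this with (3.15) and (3.16), we find

$$(L\sigma_j)^2\le\tfrac{57}{14}\sqrt n\,\bar E^2q^{j-k},\qquad\text{so}\qquad L\sigma_j\le2.1\,n^{1/4}\bar E\,q^{(j-k)/2}.$$

Now $\sum_{i\ge0}q^{-i/2}\le2q/(q-1)\le21n^2/\eta$. By (3.12),

$$\|p_{k+1}-p_0\|\le\frac6n\sum_{j\le k}L\sigma_j\le265\,n^{5/4}\bar E/\eta\le\gamma/2.$$

This completes the induction. □

### 3.1. Convergence Results.

In this subsection Algorithm 1.1 is repeated indefinitely, with no termination test and no restarts.

**THEOREM 3.3.** *Let Assumption 2.1 hold, let $1<\delta_e\le2$, and define $E_j$ by (2.3). Then for every $k$ and every $x\in S^k$,*

$$\|\nabla g(x)\|\le\frac{625\,(N+1)^{3/2}}{\delta_e-1}\,\sup_{j\ge k}E_j.\tag{3.17}$$

*Proof.* We may take $k=0$ and assume that $\bar E=\sup_jE_j$ is finite. If $\|p_0\|\ge624n^{3/2}\bar E/\eta$, then (3.14) holds for all $k$. That is impossible, since $q>1$ and $\mu_0>0$. Hence $\|p_0\|<624n^{3/2}\bar E/\eta$. For $x\in S^0$ we also have $\|\nabla g(x)-p_0\|\le L\Lambda_0\le\bar E$. □

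Setting $\phi=0$ and $\delta_e=2$ gives (1.4). The next corollary removes (1.2) from Theorems 3.1 and 3.2 of [7] for the Nelder-Mead sequence, with the perturbation measured as in § 2. It also removes the assumption that the mean value decreases at every step.

**COROLLARY 3.4.** *Let Assumption 2.1 hold and let $1<\delta_e\le2$. If $E_k\to0$, then $\nabla g(x_1^k)\to0$, $D^kf\to0$, and every accumulation point of the simplices is a critical point of $g$. For $\phi=0$ the hypothesis $E_k\to0$ is exactly (1.3).*

*Proof.* By (3.17), $\nabla g\to0$ uniformly on $S^k$. By (2.4), $\|D^kf-p_k\|\le2\sqrt N\,\epsilon_k\|(V^k)^{-1}\|\le26\sqrt N\,E_k$. □

The Lipschitz condition was used only on the convex hull of the points involved in a single step, so a uniform constant on those sets is enough. The proof also never examines step 4 of Algorithm 1.1. Theorem 3.3 therefore remains true whatever is done after a rejected reflection, as long as the result is a nondegenerate simplex.

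The expansion step, in contrast, is essential. Without it, the algorithm applied to a nonconstant linear function would reflect forever with $M$ fixed. Then $\sigma\kappa(V)$ would stay bounded, and (1.4) would fail for small $L$.

### 3.2. Oriented Restarts.

We now take $\phi=0$ and $\delta_e=2$. The oriented restart of [7] replaces $S$ by the simplex with vertices

$$x_1,\quad x_1\pm he_1,\ \dots,\ x_1\pm he_N,\qquad h=\sigma_-(S)/2.\tag{3.18}$$

We call $h$ the *edge* of the restart. Kelley takes the signs from the simplex gradient, and our result holds for any choice of them. The edge can be arbitrarily small compared with the diameter of $S$, so a convergence proof has to show that the Nelder-Mead steps recover the lost size.

Theorem 3.3 suggests restarting when $\sigma\kappa(V)$ is large. We use the quantity

$$\chi(S)=\Lambda^2/\mu,$$

which is unchanged by reflection and by relabeling. By (2.1) and $\|V\|\le\sqrt N\sigma$, it satisfies $\chi/n\le\sigma\kappa(V)\le\sqrt{2n}\,\chi$. Also $\chi\ge\Lambda$.

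**ALGORITHM 3.1.** `restarted`$(S,f,\tau_0)$

For stage $i=0,1,2,\dots$, set $\tau_i=2^{-i}\tau_0$ and make $4^i$ passes of the following:

1. If $\chi(S)\le\tau_i$, apply Algorithm 1.1 to $S$.
2. Otherwise replace $S$ by (3.18) and sort the vertices.

A pass costs at most $N+2$ evaluations and never increases the best value. If the signs in (3.18) are fixed in advance, function values enter only through comparisons. A Nelder-Mead run with $\chi(S^k)\le\tau_0/\sqrt{3k+1}$ for all $k$ is never interrupted.

**THEOREM 3.5.** *Let $f$ be bounded below and have a Lipschitz gradient. Let $S^0$ be nondegenerate, $\tau_0>0$, and $\delta_e=2$, and let $S^k$ be the simplex after $k$ passes of Algorithm 3.1. There is a constant $C$, depending on $N$, $f$, $S^0$, and $\tau_0$, such that*

$$\min_{0\le k<K}\|\nabla f(x_1^k)\|\le CK^{-1/2}\qquad\text{for all }K\ge1.$$

The constant produced by our proof is not polynomial in $N$.

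A restart with edge $h$ gives $M=h^2(I-ss^T/n)$, where $s$ is the vector of signs. So the restarted simplex has

$$\mu=h/\sqrt n,\qquad\Lambda\le h,\qquad\chi\le\sqrt n\,h,\qquad\sigma_-=h,\tag{3.19}$$

whichever vertex is best. By (2.1), a restart from $S$ has $\mu(S)/\sqrt2\le h\le\Lambda(S)/\sqrt2$.

We first analyze a single stage. Write $\log_+t=(\log t)_+$.

**LEMMA 3.6.** *There are $a\in(0,1)$ and $A>0$, depending only on $N$, with the following property. Consider a stage with threshold $\tau$ whose initial simplex has $\mu=\mu_0$ and $\Lambda=\Lambda_0$. Suppose that*

$$\|\nabla f(x_1)\|\ge\gamma\ge900\,n^2L\tau$$

*at the start of each pass, and let $\Delta$ be the decrease of the best value during the stage. Then $\mu\ge a\min(\mu_0,\tau)$ throughout the stage, and the number of passes is at most*

$$A\left(1+\log_+\frac\tau{\mu_0}+\log_+\frac{\Lambda_0}\tau+\frac\Delta{\gamma\tau}\right).\tag{3.20}$$

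*Proof.* Implied constants depend only on $N$. Call a maximal string of consecutive Nelder-Mead steps in the stage a *block*. At each step of a block, $\Lambda\le\chi\le\tau$. Hence $E\le\sqrt{2n}\,L\tau$ and

$$\|p\|\ge\gamma-L\tau\ge\max\{\gamma/2,\ 624\,n^{3/2}\sqrt{2n}\,L\tau\}.$$

So Lemma 3.2 applies to each block, and the block consists of reflections and expansions. By Lemma 2.1, $\mu$ does not decrease within it. The quantity $\chi$ changes only at expansions, and it grows by a factor of at most $4$ at each. By (3.14) and $\Lambda\le\tau$, a block of $t$ steps that starts with $\mu=\hat\mu$ satisfies

$$t\le1+\log_q(3\tau/\hat\mu).\tag{3.21}$$

Call a block *complete* if it is both preceded and followed by a restart in this stage. At most two blocks are incomplete. Consider a complete block of $t$ steps, and let $h$ and $h'$ be the edges of the restarts before and after it. Its last step takes $\chi$ above $\tau$. That step is therefore an expansion, and

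$$4^t\sqrt n\,h>\tau.\tag{3.22}$$

At that step, (3.14) and (3.19) give $W\ge\|p\|q^{t-1}h/(3\sqrt n)$. From (3.4) and $q\le1.025$ we conclude that

$$h'\ge\frac{q^th}{8n},\qquad\text{and the best value falls by at least }\frac{\gamma h}{8n}.\tag{3.23}$$

Fix an integer $T$ with $q^{T/2}\ge8n$, and put $h_*=4^{-T}\tau/\sqrt n$. Two successive restarts in the stage, with edges $h$ and $h'$, are related in one of three ways.

- If $h\le h_*$, then $\chi\le\tau$ after the first restart, so a block lies between them. Its length $t$ exceeds $T$ by (3.22), and so $h'\ge q^{t/2}h$.
- If $h>h_*$ and a block lies between them, then $h'\ge h_*/(8n)$.
- If no block lies between them, then $h>\tau/\sqrt n$ and $h'=h/2>h_*$.

Thus the edges increase until one exceeds $h_*$, and after that they never fall below $h_*/(8n)$. The first edge is at least $\mu_0/\sqrt2$. Together with (3.19), this proves the lower bound on $\mu$.

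It remains to count passes. By (3.21), any one block has length $O(1+\log_+(\tau/\mu_0))$. We use this for the incomplete blocks and for the complete block, if there is one, that first takes the edge above $h_*$. The complete blocks that come while the edges are still at most $h_*$ satisfy $t\le2\log_q(h'/h)$. Their total length telescopes to $O(1+\log_+(\tau/\mu_0))$.

Every remaining complete block starts with $h\ge h_*/(8n)$. It has length $O(1)$ by (3.21), and by (3.23) it lowers the best value by at least a constant times $\gamma\tau$. These blocks contribute $O(\Delta/(\gamma\tau))$ passes.

Finally, in a string of consecutive restarts the edge is halved each time, and the string ends once the edge is at most $\tau/\sqrt n$. A Nelder-Mead step leaves $\Lambda\le2\tau$, so a string that follows a block has length $O(1)$. A string at the start of the stage has length $O(1+\log_+(\Lambda_0/\tau))$. Adding these bounds gives (3.20). □

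*Proof of Theorem 3.5.* Let $C$ denote constants independent of $I$, and let $\gamma$ be the least value of $\|\nabla f(x_1)\|$ at the start of a pass in stages $0,\dots,I$. These stages contain $(4^{I+1}-1)/3$ passes, so it suffices to show that $2^I\gamma\le C$. This is clear if $\gamma<900n^2L\tau_I$.

Otherwise, let $i\le I$ be the first stage with $900n^2L\tau_i\le\gamma$. By the minimality of $i$ and $\gamma\le\|\nabla f(x_1^0)\|$, we have $2^i\le C/\gamma$.

No pass reduces $\mu$ by more than a factor $\sqrt{2n}$. Hence $\log_+(\tau_i/\mu)\le C4^i$ at the start of stage $i$. Lemma 3.6 applies to stages $i,\dots,I$, and it shows that $\log_+(\tau/\mu)$ increases by at most $\log(1/a)$ from the start of one stage to the start of the next. Also, $\Lambda$ never exceeds $\max(\Lambda(S^0),2\tau_0)$, and $\Delta\le f(x_1^0)-\inf f$. Applying (3.20) to stage $I$ gives

$$4^I\le C\left(\gamma^{-2}+I+1+2^I/\gamma\right).$$

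Multiply by $\gamma^2$ and use $(I+1)\gamma^2\le C\,2^I\gamma$. This gives $(2^I\gamma)^2\le C(1+2^I\gamma)$, so $2^I\gamma$ is bounded. □

## 4. Examples.

The first example shows that, for $\delta_e=2$, the power of $N$ in Theorem 3.3 cannot be lowered. It uses a nonzero perturbation, and we do not know the best power when $\phi=0$.

**PROPOSITION 4.1.** *For $N\ge2$, the factor multiplying the supremum in (3.17) cannot be replaced by a number smaller than $N^{3/2}/3$.*

*Proof.* Let $g(x)=\mathbf 1^Tx$ and fix any $L>0$. For $h=2^{-k}$, let $S^k$ have vertices $0,he_1,\dots,he_N$. Whichever of the tied vertices is labeled worst,

$$g(x(1))=h\left(1-\frac2N\right),\qquad g(x(-1/2))=h\left(1-\frac1{2N}\right).$$

These trial points are not vertices of any $S^j$, and each belongs to only one $k$. Set $\phi=3h/N$ at them, and $\phi=0$ elsewhere. Both trial values then exceed $h$, so every step is a shrink and the $S^k$ form a Nelder-Mead sequence. We have $\kappa(V^k)=1$ and $E_k=Lh+3/N\to3/N$, while $\|\nabla g\|=\sqrt N$. □

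One might hope that (1.2), although redundant under (1.3), would allow (1.3) to be relaxed to boundedness. The second example shows that it does not. In fact, when $\sigma\kappa(V)$ is merely bounded, the sampled points and values need not determine whether the limit is critical. The example interleaves McKinnon's contractions [10] with shrink steps, and its objective functions are nonconvex.

**PROPOSITION 4.2.** *There are bounded functions $f_\beta:\mathbb R^2\to\mathbb R$, $\beta\in\mathbb R$, with Lipschitz gradients, and an initial triangle, such that:*

1. *Algorithm 1.1 samples the same points and obtains the same values for every $\beta$;*
2. *the triangles converge to the origin, and $\sigma_+(S^k)\kappa(V^k)$ is bounded;*
3. *for every $\alpha>0$, (1.2) holds for all large $k$;*
4. $\nabla f_\beta(0)=(0,\beta)^T$.

*Proof.* The numbers $\lambda_\pm=(1\pm\sqrt{33})/8$ are the roots of $\lambda^2=\lambda/4+1/2$. Let $S(a,b)$ have vertices $x_1=0$, $x_2=(\lambda_+a,\lambda_-b)$, $x_3=(a,b)$. Then

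$$x(1)=\big((\lambda_+-1)a,\ (\lambda_--1)b\big),\qquad x(-1/2)=(\lambda_+^2a,\ \lambda_-^2b).$$

An inside contraction produces $S(\lambda_+a,\lambda_-b)$, and a shrink produces $S(a/2,b/2)$. They multiply $|b|/a^2$ by $|\lambda_-|/\lambda_+^2\approx0.83$ and by $2$, respectively. Start from $a_0=b_0=1$, and prescribe a contraction when $|b_k|\ge a_k^2$ and a shrink otherwise. Then $a_k\to0$ and $0.8\le|b_k|/a_k^2<2$.

Let $(s_i,t_i)$ list the distinct nonzero vertices and points $x(1)$, $x(-1/2)$ of these triangles. They satisfy $|t_i|=O(s_i^2)$. If two of them have abscissas of the same sign, then the ratio of the smaller absolute value to the larger is at most $\lambda_+$. Across a shrink this follows from $1/(2\lambda_+^2)<\lambda_+$.

Assign the value $v_i=s_i^6$ to each point that is a vertex of some triangle. Each remaining point is a trial point of exactly one $S(a_k,b_k)$, and we assign it $v_i=2a_k^6$. Thus $v_i=O(s_i^6)$.

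Choose a smooth function $\omega$ with $\omega(1)=1$ and support in $(\lambda_+^{1/2},\lambda_+^{-1/2})$, and define

$$\theta(s)=\sum_it_i\,\omega(s/s_i),\qquad\psi(s)=\sum_iv_i\,\omega(s/s_i),\qquad f_\beta(s,t)=\psi(s)+\beta\sin\big(t-\theta(s)\big).$$

The terms of each sum have disjoint supports and uniformly bounded second derivatives. Hence $\theta$ and $\psi$ have compact support and Lipschitz derivatives, and they vanish at $0$ together with their derivatives. So $f_\beta$ is bounded, has a Lipschitz gradient, and satisfies item 4.

For every $\beta$ we have $f_\beta(0)=0$ and $f_\beta(s_i,t_i)=v_i$. These values order the vertices as labeled and reject every reflection. They accept the inside contraction exactly when it was prescribed. This proves item 1.

The matrix $V^k$ is $\operatorname{diag}(a_k,b_k)$ times a fixed nonsingular matrix. Hence $\sigma_+(S^k)$ and $\|V^k\|$ are $O(a_k)$, and $\|(V^k)^{-1}\|=O(a_k^{-2})$. This proves item 2, and it also gives $\|D^kf_\beta\|^2=O(a_k^8)$. The mean value is $(1+\lambda_+^6)a_k^6/3$, and at each step it falls by at least the fraction $1-\lambda_+^6$ of itself. Item 3 follows. □

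## REFERENCES

[1] C. AUDET, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

[2] Á. BŰRMEN, J. PUHAN, AND T. TUMA, *Grid restrained Nelder-Mead algorithm*, Comput. Optim. Appl., 34 (2006), pp. 359–375.

[3] L. CAO, W. HU, AND J. WANG, *Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization*, arXiv:2508.16561, 2025.

[4] A. R. CONN, K. SCHEINBERG, AND L. N. VICENTE, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

[5] A. GALÁNTAI, *Convergence of the Nelder-Mead method*, Numer. Algorithms, 90 (2022), pp. 1043–1072.

[6] F. GAO AND L. HAN, *Implementing the Nelder-Mead simplex algorithm with adaptive parameters*, Comput. Optim. Appl., 51 (2012), pp. 259–277.

[7] C. T. KELLEY, *Detection and remediation of stagnation in the Nelder-Mead algorithm using a sufficient decrease condition*, SIAM J. Optim., 10 (1999), pp. 43–55. Numbered statements are cited from the version of April 20, 1997.

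[8] J. C. LAGARIAS, B. POONEN, AND M. H. WRIGHT, *Convergence of the restricted Nelder-Mead algorithm in two dimensions*, SIAM J. Optim., 22 (2012), pp. 501–532.

[9] J. C. LAGARIAS, J. A. REEDS, M. H. WRIGHT, AND P. E. WRIGHT, *Convergence properties of the Nelder-Mead simplex method in low dimensions*, SIAM J. Optim., 9 (1998), pp. 112–147.

[10] K. I. M. MCKINNON, *Convergence of the Nelder-Mead simplex method to a nonstationary point*, SIAM J. Optim., 9 (1998), pp. 148–158.

[11] J. A. NELDER AND R. MEAD, *A simplex method for function minimization*, Comput. J., 7 (1965), pp. 308–313.

[12] C. J. PRICE, I. D. COOPE, AND D. BYATT, *A convergent variant of the Nelder-Mead algorithm*, J. Optim. Theory Appl., 113 (2002), pp. 5–19.

[13] P. TSENG, *Fortified-descent simplicial search method: a general approach*, SIAM J. Optim., 10 (1999), pp. 269–288.
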